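# The Price of Per-Expert Corruption for General Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in which the learner sees corrupted losses, is scored on the true ones, and each expert's total corruption is at most $C$. Existing guarantees for this model depend on the number of experts. We determine the minimax regret, up to factors polylogarithmic in the horizon $T$, for *every* online learnable hypothesis class under the absolute loss. For $1\le C\le T$, it is the uncorrupted regret plus

$$C+\sup_{\alpha}\min\{\alpha T,\ C\,\mathrm{fat}_\alpha\},$$

where $\mathrm{fat}_\alpha$ is the sequential fat-shattering dimension. Our upper bound on the cost of corruption is an entropy integral, and for every possible growth of $\mathrm{fat}_\alpha$ some class attains it up to a constant factor. For Littlestone dimension $d\le T$, the worst-case regret is $\Theta(\sqrt{dT}+Cd\log(1+T/(Cd)))$. For $\mathrm{fat}_\alpha\asymp\alpha^{-p}$, the regret is $\tilde\Theta(\sqrt T+C^{1/(p+1)}T^{p/(p+1)})$, so one unit of corruption per expert changes the rate whenever $p>1$. We also determine the trade-off forced by an *unknown* budget. For linear predictors in Hilbert space, every learner with uncorrupted regret $\tilde O(\sqrt T)$ has nearly linear regret at $C=1$, although $\tilde O(T^{2/3})$ is attainable.

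## 1 Introduction

The theory of learning from expert advice (Cesa-Bianchi & Lugosi, 2006) extends far beyond finite pools of experts. When the experts form a hypothesis class, the logarithm of their number can be replaced by the Littlestone dimension or its scale-sensitive version, and these dimensions determine the minimax regret (Littlestone, 1988; Ben-David et al., 2009; Rakhlin et al., 2015b). That theory assumes that the learner observes the losses on which it is scored.

To see what can happen otherwise, suppose a classifier is deployed on examples $(x_t,y_t)$ but trained on a poisoned log $(\tilde x_t,y_t)$. The attacker keeps the poisoning inconspicuous by ensuring that

$$\sum_{t=1}^T|h(x_t)-h(\tilde x_t)|\le C\qquad\text{for every }h\in\mathcal H. \tag{1}$$

The log then reports the total loss of every fixed hypothesis to within $C$. Nevertheless, every example may be poisoned, and the learner may meet a fresh budget each time it moves to a new hypothesis.

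Papagiannis et al. (2025) introduced such per-expert budgets for $K$ unstructured experts and found the realizable risk $\Theta(C\log K)$. Anonymous (2026), which is our starting point, nearly matched this rate for unknown $C$. For the non-realizable case with known parameters, that paper proved regret $O(\sqrt{C(C+L^*)\log K}+C\log K)$, where $L^*$ is the best expert's loss and $C\ge1$.

These bounds say nothing about infinite classes, and the usual reduction through sequential covers does not apply. The elements of such a cover need not belong to the class, so they have no corruption budget. They are also built from examples that the learner never sees. This raises the following questions.

> *Which property of a hypothesis class determines the cost of per-expert corruption? When can a learner be robust without giving up its optimal uncorrupted rate?*

**Summary of results.** Theorem 1 bounds the regret by twice the sequential Rademacher complexity plus $O(C+\Psi_T(C))$, where

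$$\Psi_T(C):=\inf_{0<\varepsilon\le1}\Big\{\varepsilon T+C\int_\varepsilon^1\mathrm{fat}_\alpha(\mathcal H)\,\frac{d\alpha}{\alpha}\Big\}. \tag{2}$$

Theorem 2 gives a lower bound for every individual class, and the two match up to logarithms (Corollary 1). Theorem 3 shows that the integral cannot be improved by more than a constant factor, even against the poisoning attacks in (1). Theorem 4 treats unknown $C$. Some consequences, for $1\le C,d\le T$, are as follows.

| Class | Uncorrupted regret | Regret with budget $C$ |
|---|---|---|
| Littlestone dimension $d$ (worst case) | $\Theta(\sqrt{dT})$ | $\Theta\big(\sqrt{dT}+Cd\log(1+\frac{T}{Cd})\big)$ |
| Linear predictors on a Hilbert ball | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(C^{1/3}T^{2/3})$ |
| Lipschitz functions on $[0,1]^p$, $p\ge2$ | $\tilde\Theta(T^{1-1/p})$ | $\tilde\Theta(C^{1/(p+1)}T^{p/(p+1)})$ |

The general upper bounds use minimax duality and do not supply efficient algorithms. For $K$ experts, Proposition 1 gives an explicit algorithm with regret $O(\sqrt{L^*\log K}+(C+1)\log K)$. This removes the factor $\sqrt C$ from the leading term in Anonymous (2026, Theorem 4).

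**Highlights.** The results:

(i) characterize the minimax regret under per-expert corruption for every online learnable class;

(ii) show that Littlestone classes pay nearly linearly in $C$, whereas a constant budget changes the exponent of $T$ for rich nonparametric classes;

(iii) show that optimal uncorrupted regret is compatible with robustness for Littlestone classes, and incompatible with it for rich nonparametric classes.

### 1.1 Other related works

The closest additional work is Asi et al. (2026). They obtain regret $\tilde O(\sqrt T)$ while following only $\mathrm{polylog}(K,T)$ distinct experts. Although they do not formulate it this way, their result implies regret $(\sqrt T+C)\,\mathrm{polylog}(K,T)$ in our model. Additivity up to logarithms for finite pools therefore follows from their work. Our main theorems have no dependence on $K$. Amir et al. (2020) and Zhang & Cutkosky (2025) charge the adversary for the size of each round's corruption, which is more restrictive than a separate budget for each expert.

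Our proofs use several established ideas:

- The passage to a Bayesian problem follows Abernethy et al. (2009) and Rakhlin et al. (2015b).
- Randomly guessing the updates of Littlestone's algorithm underlies the fractional covers of Alon et al. (2021) and Block et al. (2021). The latter paper and Daskalakis & Golowich (2022) combine fat-shattering dimensions across scales.
- Hanneke et al. (2021) use a minimax argument to replace an improper predictor by a mixture of hypotheses.
- Our moment calculation is the classical energy inequality (Garsia, 1973).
- Theorem 2 builds on the hidden-halving construction of Papagiannis et al. (2025); see also Anonymous (2026, Lemma 2).

## 2 Problem formulation and preliminaries

Let $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$, let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two functions, and let $T\ge2$. The *nominal loss* on an example $z=(x,y)\in\mathcal Z:=\mathcal X\times\mathcal Y$ is $f(h,z):=|h(x)-y|$. A *mixture* is a finitely supported distribution $g$ on $\mathcal H$, and we write $f(g,z):=\mathbb E_{h\sim g}f(h,z)$.

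Nature chooses true losses $\ell_t\in[0,1]^{\mathcal H}$ and noisy losses $\tilde\ell_t\in[0,1]^{\mathcal H}$. In round $t$, the learner uses $\tilde\ell_1,\dots,\tilde\ell_{t-1}$ to choose a countably supported distribution $p_t$ on $\mathcal H$. It incurs $\langle p_t,\ell_t\rangle$ and then observes $\tilde\ell_t$. Nature has one constraint.

**(A)** There are examples $z_1,\dots,z_T$ such that, with $f_t:=f(\cdot,z_t)$ and $c_t:=|\ell_t-f_t|+|\tilde\ell_t-f_t|$,

$$\sum_{t=1}^T c_t(h)\le C\qquad\text{for all }h\in\mathcal H. \tag{3}$$

The examples are not revealed. For the $K$ coordinate functions on $\mathcal X=[0,1]^K$, condition (A) is exactly the per-expert budget of Papagiannis et al. (2025). The poisoning model (1) is another special case. For a learner $\mathcal A$, define

$$\mathrm{Reg}_T(C;\mathcal A):=\sup_{\ell^T,\tilde\ell^T\text{ satisfying (A)}}\Big\{\sum_t\langle p_t,\ell_t\rangle-\inf_{h\in\mathcal H}\sum_t\ell_t(h)\Big\},$$

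and let $\mathrm{Reg}_T(C):=\inf_{\mathcal A}\mathrm{Reg}_T(C;\mathcal A)$. The tildes in $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(eT)$.

**Sequential complexities.** A nonempty $V\subseteq\mathcal H$ *$\alpha$-shatters* a complete binary tree of depth $d$, with nodes labeled $(x_v,s_v)\in\mathcal X\times\mathbb R$, if for each $\sigma\in\{\pm1\}^d$ some $h\in V$ satisfies

$$\sigma_i\big(h(x_{\sigma_{<i}})-s_{\sigma_{<i}}\big)\ge\alpha/2\qquad(i\le d).$$

The largest such depth is $\mathrm{fat}_\alpha(V)$, and $\mathrm{fat}_\alpha:=\mathrm{fat}_\alpha(\mathcal H)$. For binary classes and $\alpha\le1$, it equals the Littlestone dimension. We assume throughout that $\mathrm{fat}_\alpha<\infty$ for every $\alpha>0$. This is equivalent to online learnability without corruption (Rakhlin et al., 2015b, Theorem 10). Put

$$D_\varepsilon(V):=\int_\varepsilon^1\mathrm{fat}_\alpha(V)\,\frac{d\alpha}{\alpha}.$$

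The sequential Rademacher complexity of a class $\mathcal L$ is $\mathfrak R_T(\mathcal L):=\sup\mathbb E_\sigma\sup_{\phi\in\mathcal L}\sum_t\sigma_t\phi(z_{\sigma_{<t}})$, where the outer supremum is over trees of depth $T$. We write $\mathfrak R_T$ when $\mathcal L=\{f(h,\cdot):h\in\mathcal H\}$.

**Lemma 1 (Known facts).**

*(i) For any process $Z_1,\dots,Z_T$,*

$$\mathbb E\sup_{\phi\in\mathcal L}\sum_t\big(\mathbb E[\phi(Z_t)\mid Z^{t-1}]-\phi(Z_t)\big)\le2\mathfrak R_T(\mathcal L)$$

*(Rakhlin et al., 2015a, Theorem 2).*

*(ii) We have $\mathfrak R_T=\tilde O(1+\mathrm{Reg}_T(0))$. If $\mathrm{fat}_\alpha\asymp\alpha^{-p}$ as $\alpha\to0$, then $\mathrm{Reg}_T(0)=\tilde\Theta(T^{\max\{1/2,\,1-1/p\}})$ (Rakhlin et al., 2015b, Corollary 5, Theorem 7 and Proposition 9).*

*(iii) If $\mathcal Y=\{0,1\}$ and the Littlestone dimension is $d\le T$, then $\mathfrak R_T=O(\sqrt{dT})$ (Alon et al., 2021) and $\mathrm{Reg}_T(0)=\Omega(\sqrt{dT})$ (Ben-David et al., 2009).*

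**Lemma 2.** *If $1\le C\le T$, then $\mathrm{Reg}_T(C)\ge C/4$.*

*Proof.* Draw $h^*$ uniformly from two hypotheses. For $\lfloor C\rfloor$ rounds, show the nominal loss of a fixed example and set $\ell_t(h)=\mathbf 1\{h\ne h^*\}$. Afterwards use uncorrupted examples labeled by $h^*$. The learner's expected loss is at least $\lfloor C\rfloor/2$, and $h^*$ has loss zero. □

## 3 Main results

### 3.1 An additive bound for finitely many experts

We begin with the finite case, where it is easy to see why $C$ need not multiply the uncorrupted regret. As in Anonymous (2026), corruption raises the learner's loss by at most $C\sum_k\max_tp_t(k)$. Algorithm 1 controls this sum by penalizing an expert whenever its probability reaches a new maximum. Related devices appear in Dawid et al. (2011) and Agarwal et al. (2017).

**Algorithm 1** Multiplicative weights with a running-maximum penalty

> **Input:** learning rate $\eta$. Set $m_0(k)=1/K$ for all $k\in[K]$.
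>
> **For** $t=1,\dots,T$:
> 1. Set $w_t(k)=\prod_{s<t}(1-\eta\tilde\ell_s(k))\big/m_{t-1}(k)$.
> 2. Play $p_t\propto w_t$ and observe $\tilde\ell_t$.
> 3. Set $m_t(k)=\max\{m_{t-1}(k),p_t(k)\}$.

**Proposition 1.** *Let $L^*=\min_k\sum_t\ell_t(k)$. For $0<\eta\le1/(C+2)$, Algorithm 1 has regret at most $2\ln K/\eta+\eta L^*+3C$. Tuning $\eta$ gives $O(\sqrt{L^*\ln K}+(C+1)\ln K)$.*

*Proof.* Let $W_t=\sum_kw_t(k)$ and $F_t=\sum_km_t(k)$. Coordinatewise, $p_tm_{t-1}/m_t=p_t-(m_t-m_{t-1})$. Hence

$$W_{t+1}/W_t\le1-\eta\langle p_t,\tilde\ell_t\rangle-(1-\eta)(F_t-F_{t-1}).$$

Also $W_1=K^2$ and $\ln W_{T+1}\ge-(\eta+\eta^2)(L^*+C)$. Taking logarithms, summing, and using $(1-\eta)/\eta\ge C$, we obtain

$$\sum_t\langle p_t,\tilde\ell_t\rangle+C(F_T-1)\le\frac{2\ln K}{\eta}+(1+\eta)(L^*+C).$$

The true loss exceeds the noisy loss by at most $CF_T$, which proves the claim. □

### 3.2 An entropy-integral bound for general classes

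**Theorem 1.** *For every online learnable $\mathcal H$ and every $C>0$,*

$$\mathrm{Reg}_T(C)\le2\mathfrak R_T+O\big(C+\Psi_T(C)\big),$$

*where the implied constant is universal.*

We will analyze the Bayes learner against a random adversary. For a fixed hypothesis, the conditionally expected corruptions have a sum with an exponential tail at scale $C$. The difficulty is that the comparator is chosen in hindsight. We replace it by a sequence of mixtures that changes only $O(1+D_\varepsilon(\mathcal H))$ times, and that can be guessed online with probability $\exp(-O(1+D_\varepsilon(\mathcal H)))$.

Fix $\varepsilon\in(0,1]$ and write $D:=D_\varepsilon(\mathcal H)$. The first lemma supplies the mixtures. It also shows that correcting an error of size $|k|\varepsilon$ lowers $D_\varepsilon$ by $\Omega(\ln|k|)$, which will pay for guessing the correction.

**Lemma 3.** *Let $\mathcal Z_0\subseteq\mathcal Z$ be finite and nonempty. For every nonempty $V\subseteq\mathcal H$, there are a function $j_V:\mathcal X\to\mathbb Z$, a mixture $g_V$, and a distribution $\nu_V$ on $\mathcal Z_0$ with the following properties. Write*

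$$k_V(h,x):=\lfloor h(x)/\varepsilon\rfloor-j_V(x),\qquad V[x,k]:=\{h\in V:k_V(h,x)=k\}.$$

*(a) If $|k|\ge4$ and $V[x,k]\ne\emptyset$, then $\ln|k|\le3\big(D_\varepsilon(V)-D_\varepsilon(V[x,k])\big)$.*

*(b) For every $h\in\mathcal H$ and every distribution $\nu$ on $\mathcal Z_0$,*

$$\mathbb E_{z\sim\nu}|f(g_V,z)-f(h,z)|\le\varepsilon\Big(3+2\,\mathbb E_{(x,y)\sim(\nu+\nu_V)/2}|k_V(h,x)|\Big).$$

*Proof.* Partition $V$ by the value of $\lfloor h(x)/\varepsilon\rfloor$, and let $j_V(x)$ index a nonempty part with the largest $D_\varepsilon$.

(a) The values at $x$ of $V[x,0]$ and $V[x,k]$ are separated by at least $(|k|-1)\varepsilon$, and this number is at most $1$. For $\alpha\le(|k|-1)\varepsilon$, trees of equal depth shattered by these two classes can be joined under the root $x$. Therefore

$$\mathrm{fat}_\alpha(V[x,0])+\mathrm{fat}_\alpha(V[x,k])\le2\,\mathrm{fat}_\alpha(V)-\mathbf 1\{\alpha\le(|k|-1)\varepsilon\}.$$

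Integrating and using the choice of $j_V$ gives $2D_\varepsilon(V[x,k])\le2D_\varepsilon(V)-\ln(|k|-1)$. Finally, $\ln|k|\le\frac32\ln(|k|-1)$ for $|k|\ge4$.

(b) Put $u(x,y):=|\varepsilon j_V(x)-y|$, so that $|f(h,z)-u(z)|\le\varepsilon(1+|k_V(h,x)|)$. Duality in $\mathbb R^{\mathcal Z_0}$ gives

$$\inf_g\max_{z\in\mathcal Z_0}|f(g,z)-u(z)|=\max_{\|\mu\|_1\le1}\ \inf_{h\in\mathcal H}\langle\mu,f(h,\cdot)-u\rangle.$$

Let $g_V$ attain the left side to within $\varepsilon$. Let $\nu_V$ be a probability vector dominating $|\mu|$, for a maximizer $\mu$. Then, for every $h$,

$$\max_{z\in\mathcal Z_0}|f(g_V,z)-u(z)|\le\varepsilon\big(2+\mathbb E_{\nu_V}|k_V(h,x)|\big).$$

The triangle inequality finishes the proof. □

The next lemma is the main step. Its setting is a finite probability space with a filtration $(\mathcal G_t)_{t\le T}$. Let $c_t:\mathcal H\to[0,\infty)$ be random functions, and let $\Gamma\ge\sup_h\sum_tc_t(h)$ be a real random variable. For a constant $\gamma>0$, define

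$$a_t(h):=\mathbb E[c_t(h)\mid\mathcal G_t],\qquad\Gamma_t^*:=\max\Big\{\gamma,\ \max_{s\le t}\mathbb E[\Gamma\mid\mathcal G_s]\Big\},\qquad\Gamma^*:=\Gamma_T^*.$$

**Lemma 4 (Maximal inequality).** *Let $h^*\in\mathcal H$ and $U_1,\dots,U_T\in\mathbb R$ be random. Neither they nor the $c_t$ need be adapted. Suppose that for each interval $J\subseteq[T]$ there is a finitely supported, $\mathcal G_{\max J}$-measurable distribution $\nu_J$ on $\mathcal Z$ such that every mixture $g$ satisfies*

$$\sum_{t\in J}U_t\le\sum_{t\in J}\langle g,a_t\rangle+2|J|\,\mathbb E_{z\sim\nu_J}|f(g,z)-f(h^*,z)|+2\Gamma^*. \tag{4}$$

*Then there is a random variable $M>0$ with $\mathbb EM\le1$ such that, at every outcome,*

$$\sum_{t=1}^TU_t\le304\,\varepsilon T+\Gamma^*\big(76(D+1)+2\ln M\big). \tag{5}$$

*Proof.* **Construction.** Apply Lemma 3 with $\mathcal Z_0$ equal to the union of the supports of all $\nu_J$ over all outcomes.

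Let $W$ be the largest power of two not exceeding $\max\{1,T/(D+1)\}$. Cover $[T]$ by $n=\lceil T/W\rceil\le3(D+1)$ consecutive *root* intervals of length $W$. A dyadic subinterval of a root has *level* $m$ if its length is $W2^{-m}$. For $t>T$, set $U_t=0$, $c_t=0$ and $\mathcal G_t=\mathcal G_T$. Put $\nu_J:=\nu_{J\cap[T]}$, using a fixed distribution on $\mathcal Z_0$ if the intersection is empty. Then (4) continues to hold.

Start with $V=\mathcal H$ and call Visit on the roots from left to right.

> **Visit$(J)$.**
> - If $|J|=1$, toss fair coins until the first tail, calling Update$(J)$ after each head. Then declare $J$ a leaf and set $g_J:=g_V$.
> - If $|J|>1$, toss a fair coin. On tails, declare $J$ a leaf and set $g_J:=g_V$. On heads, *split* $J$: visit its left half, visit its right half, and then toss another coin, calling Update$(J)$ on heads.
>
> **Update$(J)$.** Draw $(x,y)\sim(\nu_J+\nu_V)/2$. Draw an integer $k$, giving probability $1/(4k^2)$ to each $k\ne0$ and the remaining probability to $0$. Replace $V$ by $V[x,k]$ if that set is nonempty.

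We call this the *blind run*, since it does not use $h^*$. Its leaves partition the rounds.

**An exponential moment for the blind run.** Generate its coins and draws from external independent uniform variables, and condition on these. The partition is then fixed. Every update preceding the assignment of $g_J$ uses an interval that ends no later than $\min J$. Thus $g_J$ is $\mathcal G_{\min J}$-measurable.

For a leaf $J$ and $t\in J$, put

$$v_t:=\langle g_J,a_t\rangle/\Gamma_t^*,\qquad R_t:=\sum_{s\in J,\ s\ge t}v_s,\qquad A_J:=R_{\min J}.$$

The $v_t$ are nonnegative and adapted. Since $\Gamma_t^*$ is nondecreasing,

$$\mathbb E[R_t\mid\mathcal G_t]\le\frac1{\Gamma_t^*}\,\mathbb E\Big[\sum_{s\in J,\ s\ge t}\langle g_J,c_s\rangle\ \Big|\ \mathcal G_t\Big]\le1.$$

For integers $q\ge1$, we have $R_t^q\le q\sum_{s\in J,\,s\ge t}v_sR_s^{q-1}$. Induction on $q$ gives $\mathbb E[R_t^q\mid\mathcal G_t]\le q!$. Consequently $\mathbb E[e^{A_J/2}\mid\mathcal G_{\min J}]\le2$.

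Define $M$ by averaging over the external randomness only:

$$M:=\mathbb E_{\rm blind}\prod_{\text{leaves }J}\tfrac12e^{A_J/2}.$$

Each $A_J$ is $\mathcal G_{\max J}$-measurable, so conditioning on the leaves in reverse order shows that $\mathbb EM\le1$.

**A guided run.** Now fix an outcome of the original probability space. Call an interval $J$ of level $m$ *bad* for the current $V$ if

$$\mathbb E_{\nu_J}|f(g_V,z)-f(h^*,z)|>19\cdot2^m\varepsilon.$$

The *guided run* follows the same procedure, but sets each coin at $J$ to heads exactly when $J$ is currently bad.

It performs updates as follows. Put $\bar\nu=(\nu_J+\nu_V)/2$ and $k(x)=k_V(h^*,x)$. Since $J$ is bad, Lemma 3(b) gives $\mathbb E_{\bar\nu}|k(x)|>8\cdot2^m$. Hence there is $r\ge1$ with

$$\bar\nu\big(|k(x)|\ge4\cdot2^mr\big)\ge r^{-2}. \tag{6}$$

Indeed, otherwise integrating the tail would bound the mean by $4\cdot2^m(1+\int_1^\infty r^{-2}dr)=8\cdot2^m$. The guided run draws $(x,y)$ from $\bar\nu$ conditioned on the event in (6), and takes $k=k(x)$. This keeps $h^*$ in $V$.

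Let $m_i$ and $k_i$ be the level and the integer used in the $i$th update. By Lemma 3(a) and telescoping,

$$|k_i|\ge2^{m_i+2},\qquad\sum_i\ln|k_i|\le3D. \tag{7}$$

In particular, the guided run terminates.

Suppose it makes $n_s$ splits and $n_u$ updates. Every split interval has an update at itself or at a descendant: if neither half changes $V$, the interval is still bad afterwards. An update at level $m_i$ accounts for at most $m_i+1$ splits. Thus

$$n_s+n_u\le\sum_i(m_i+2)\le\frac{3D}{\ln2}\le5D. \tag{8}$$

The number of leaves is $N=n+n_s\le8(D+1)$. Moreover $WN\le8T$: this follows from $W\le T/(D+1)$ when $W>1$, and from $N=T$ when $W=1$.

**Comparing the runs.** A guided transcript contains at most $n+3n_s+n_u$ coins. At an update, the ratio of the guided probability to the blind probability is at most $r^2\cdot4k_i^2\le k_i^4$, because $r\le|k_i|/4$. By (7) and (8), the ratio for the whole transcript is at most

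$$2^{\,n+3(n_s+n_u)}\prod_ik_i^4\le e^{\,n+21D}.$$

The guided expectation of $\prod_J\frac12e^{A_J/2}$ is therefore at most $e^{n+21D}M$. Some guided transcript must satisfy

$$\sum_JA_J\le2N\ln2+2n+42D+2\ln M\le60(D+1)+2\ln M.$$

Apply (4) with $g=g_J$ to each leaf of this transcript. A leaf is not bad when it is declared, so the middle term of (4) is at most $38\varepsilon W$. Summing gives

$$\sum_tU_t\le\Gamma^*\sum_JA_J+38\varepsilon WN+2\Gamma^*N,$$

which implies (5). □

*Proof of Theorem 1.* **Reduction to a Bayesian problem.** Temporarily allow $p_t$ to be a finitely additive probability on $\mathcal H$. This changes nothing for finite classes. For infinite classes, Appendix A converts the resulting learner into one with countably supported distributions, without changing the form of the bound.

The learner's strategies now form a compact convex set in the product of the weak\* topologies. Regret against a fixed tuple $(z^T,\ell^T,\tilde\ell^T,h^*)$ is continuous and affine in the strategy. By the minimax theorem (Fan, 1953), the minimax regret equals the supremum of the Bayes regret over finitely supported priors on such tuples.

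Fix such a prior. Let $c_t$ be as in (A), and define

$$\Gamma:=\sup_h\sum_tc_t(h),\quad\mathcal F_t:=\sigma(\tilde\ell^{\,t}),\quad b_t:=\mathbb E[f_t\mid\mathcal F_{t-1}],\quad\beta_t:=\mathbb E[f_t\mid\mathcal F_t].$$

The conditional expectations are taken coordinatewise, before evaluation at the random $h^*$. Put

$$U_t:=\inf_h\mathbb E[\ell_t(h)\mid\mathcal F_{t-1}]-b_t(h^*),\qquad U_t':=(\beta_t-\tilde\ell_t)(h^*).$$

The Bayes regret equals

$$\mathbb E\sum_t\Big[(b_t-\beta_t)(h^*)+U_t+U_t'+(\tilde\ell_t-\ell_t)(h^*)\Big]. \tag{9}$$

**The first and last terms.** The last term contributes at most $\mathbb E\Gamma$. For the first, apply Lemma 1(i) to the process of histories $\tilde\ell^{\,t}$, with the functions $\tilde\ell^{\,t}\mapsto\beta_t(h)$. Each $\beta_t$ is an average of nominal losses. Sampling one example at each tree node and applying Jensen's inequality shows that these functions have Rademacher complexity at most $\mathfrak R_T$. The first term therefore contributes at most $2\mathfrak R_T$.

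**The term $U_t$.** Take $\mathcal G_t=\mathcal F_{t-1}$. For every mixture $g$,

$$U_t\le\langle g,a_t\rangle+\langle g,b_t\rangle-b_t(h^*).$$

So (4) holds when $\nu_J$ is the average, over $t\in J$, of the laws of $z_t$ given $\mathcal F_{t-1}$.

**The term $U_t'$.** Take $\mathcal G_t=\mathcal F_t$. For an interval $J$ and $t\in J$, put $\hat f_t:=\mathbb E[f_t\mid\mathcal F_{\max J}]$. Then

$$U_t'=\langle g,\beta_t-\tilde\ell_t\rangle+\langle\delta_{h^*}-g,\beta_t-\hat f_t\rangle+\langle\delta_{h^*}-g,\hat f_t-\tilde\ell_t\rangle,$$

where $\delta_{h^*}$ is the point mass at $h^*$. The first summand is at most $\langle g,a_t\rangle$. Let $\nu_J$ average the $2|J|$ conditional laws of the $z_t$, $t\in J$, given $\mathcal F_t$ and given $\mathcal F_{\max J}$. The second summands then total at most the middle term of (4). The third summands total at most $2\Gamma^*$, because every $h$ satisfies

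$$\sum_{t\in J}|\hat f_t(h)-\tilde\ell_t(h)|\le\mathbb E[\Gamma\mid\mathcal F_{\max J}]\le\Gamma^*.$$

Thus (4) holds again.

**Combining the bounds.** Since $\Gamma\le C$, choosing $\gamma=C$ gives $\Gamma^*=C$ in both applications of Lemma 4. Jensen's inequality gives $\mathbb E\ln M\le0$. Hence (9) is at most

$$2\mathfrak R_T+608\,\varepsilon T+153\,(D+1)\,C.$$

Optimizing over $\varepsilon$ completes the proof. □

### 3.3 Fundamental limits for every class

The next theorem applies to each learner and each class. A learner with small uncorrupted regret must keep moving to new hypotheses, and Nature can charge it for each move.

**Theorem 2.** *Let $C\ge1$ and $\alpha\in(0,1]$. For an integer $1\le d\le\mathrm{fat}_\alpha$, put $n:=\lfloor d/\log_2(2dT)\rfloor$. Every learner $\mathcal A$ satisfies at least one of*

$$\mathrm{Reg}_T(0;\mathcal A)\ge\frac{\alpha T}{64\ln(eT)}-1,\qquad\mathrm{Reg}_T(C;\mathcal A)\ge\frac{\min\{C(n-1),T\}}{16}-1.$$

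*For a binary class, one may take $\alpha=1$ and let $n$ be its Littlestone dimension.*

*Proof.* Worst-case regret is nonnegative, so we may assume $\alpha>2/T$ and $n\ge2$.

**A tree with accurate labels.** We first find a binary tree of depth $n$, with a feature at each node and a label in $\mathcal Y$ on each edge, such that:

(P1) the two labels below each node differ by at least $\alpha$;

(P2) for each path $\sigma$, some $h_\sigma\in\mathcal H$ has loss at most $1/T$ on every example along the path.

For binary classes, a Littlestone tree suffices. In general, take an $\alpha$-shattered tree of depth $d$ and choose a witnessing hypothesis for each leaf. We show by induction on $j$ that any set $S$ of at least $(2dT)^j$ leaves supplies the hypotheses for such a tree of depth $j$. The case $j=0$ is immediate.

For $j\ge1$, descend from the root, always toward a child with the most leaves of $S$. The $d$ discarded subtrees contain $|S|-1\ge|S|/2$ of these leaves. Hence some node, with feature $x$, has at least $|S|/(2d)$ of them on each side. Divide $[0,1]$ into $T$ equal intervals. On each side, keep the hypotheses whose values at $x$ lie in the most popular interval, and use one of those values as the edge label. The labels differ by at least $\alpha$, and each side retains at least $|S|/(2dT)$ leaves. This completes the induction, and $2^d\ge(2dT)^n$ gives the required tree.

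**The noisy losses.** Set

$$N:=\min\{n-1,\lfloor T/2\rfloor\},\qquad B:=\min\{\lfloor C\rfloor,\lfloor T/(2N)\rfloor\},\qquad\theta:=\frac{\alpha}{32\ln(eT)}.$$

Then $\frac14\min\{C(n-1),T\}\le NB\le T/2$. Draw a uniformly random path $\sigma$, with examples $z^{(1)},\dots,z^{(n)}$. Nature proceeds through stages $i=1,\dots,N$. It can compute $p_t$ from the noisy history. In a round of stage $i$:

- If $f(p_t,z^{(j)})>\theta$ for some $j\le i$, it shows $f(\cdot,z^{(j)})$ for the first such $j$.
- Otherwise it shows $f(\cdot,z^{(1)})$, and we call the round *accurate*.

A stage ends after $B$ accurate rounds. After stage $N$, Nature always shows $f(\cdot,z^{(1)})$.

Suppose that, for some $\sigma$, the stages do not finish by time $T$. Then more than $T/2$ rounds cost the learner more than $\theta$ in nominal loss, while $h_\sigma$ loses at most $1$ in total. Taking the true losses equal to the shown losses proves the first alternative. Assume from now on that the stages finish for every $\sigma$.

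**The true losses.** Define

$$\xi_j(h):=\mathbf 1\{f(h,z^{(j)})\ge\alpha/2\},\qquad S_i(h):=\sum_{j\le i}(4\xi_j(h)-1).$$

Let $\tau(h)$ be the last minimizer of $S_i(h)$ over $0\le i\le N+1$. On the accurate rounds of stage $\tau(h)$, set $\ell_t(h)=1$. Everywhere else, the true loss equals the shown loss.

Each hypothesis is corrupted on at most $B\le C$ rounds, so (A) holds. Since $1/T<\alpha/2$, we have $\tau(h_\sigma)=N+1$. Thus $h_\sigma$ is never corrupted, and its true loss is at most $1$.

**Deriving the lower bound.** Fix $i\le N$ and condition on $\sigma_1,\dots,\sigma_i$. This determines the accurate rounds of stage $i$ and the distributions played in them. For such a round, Markov's inequality gives

$$p_t(\xi_j=1)\le\frac1{16\ln(eT)}\qquad(j\le i).$$

Call $h$ *eligible* if $S_i(h)\le S_j(h)$ for all $0\le j<i$. If $h$ is not eligible, then for some $w$, more than a quarter of the last $w$ indicators equal one. This implies $\sum_{j\le i}\xi_j(h)/(i-j+1)>1/4$. The $p_t$-mean of this sum is at most $1/16$. Hence $p_t$ puts mass at least $3/4$ on eligible hypotheses.

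Fix an eligible $h$. By (P1), each later $\xi_j(h)$ equals one with conditional probability at least $1/2$. Since $\frac12(\frac23)^3+\frac12\cdot\frac32<1$, the process $(2/3)^{S_j(h)}$ is a supermartingale. With probability at least $1/2$, the next step of $S$ is $+3$. Given this, the maximal inequality for nonnegative supermartingales bounds the probability of ever returning to level $S_i(h)$ or below by $8/27$. Therefore

$$\Pr(\tau(h)=i\mid\sigma_1,\dots,\sigma_i)\ge\tfrac12\cdot\tfrac{19}{27}>\tfrac13.$$

Each accurate round thus has expected true loss at least $1/4$. Some path gives regret at least $NB/4-1$, which proves the second alternative. □

**Corollary 1 (Characterization of the minimax regret).** *For every online learnable class and every $1\le C\le T$,*

$$\mathrm{Reg}_T(C)=\tilde\Theta\Big(\mathrm{Reg}_T(0)+C+\sup_{0<\alpha\le1}\min\{\alpha T,\ C\,\mathrm{fat}_\alpha\}\Big),$$

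*where the hidden factors do not depend on the class. In particular, for a class with $\mathrm{fat}_\alpha\asymp\alpha^{-p}$ and $p>0$,*

$$\mathrm{Reg}_T(C)=\tilde\Theta\big(\sqrt T+C^{1/(p+1)}T^{p/(p+1)}\big).$$

*Proof.* Let $P$ denote the supremum. If $2P\ge T$, the upper bound is trivial. Otherwise take $\varepsilon=\max\{2P,1\}/T$. Since $\varepsilon T>P$, we have $C\,\mathrm{fat}_\varepsilon\le P$, and so $CD_\varepsilon(\mathcal H)\le P\ln T$. Theorem 1 and Lemma 1(ii) give the upper bound.

For the lower bound, clearly $\mathrm{Reg}_T(C)\ge\mathrm{Reg}_T(0)$. For each $\alpha$ with $\mathrm{fat}_\alpha\ge1$, apply Theorem 2 with $d=\min\{\mathrm{fat}_\alpha,T\}$. Either alternative gives

$$\mathrm{Reg}_T(C)\ge\Omega\Big(\frac{\min\{\alpha T,C\,\mathrm{fat}_\alpha\}}{\ln(eT)}\Big)-O(C).$$

Lemma 2 absorbs the last term and supplies the term $C$.

For the final statement, balance $\alpha T=C\alpha^{-p}$ and note that $p/(p+1)>1-1/p$. □

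Linear predictors on the unit ball of an infinite-dimensional Hilbert space, rescaled to $[0,1]$, have exponent $2$. Lipschitz functions on $[0,1]^p$ have exponent $p$. This gives the last two rows of the table in Section 1.

### 3.4 Tightness of the entropy integral

Theorem 2 loses a logarithm and uses true losses that need not come from examples. We now show that the corruption term in Theorem 1 is the best possible function of the fat-shattering dimensions, using only poisoned features.

**Theorem 3.** *Let $1\ge\alpha_1\ge\alpha_2\ge\cdots\ge0$, with $\alpha_1>0$ and $\alpha_i\to0$. There is a class with $\mathrm{fat}_\alpha=|\{i:\alpha_i\ge\alpha\}|$ such that, for all $1\le C\le T$, every learner has regret at least*

$$\Psi_T(C)/128-C/8$$

*against some poisoning attack satisfying (1). Consequently, $\mathrm{Reg}_T(C)=\Omega(C+\Psi_T(C))$ for this class.*

*Proof.* **The class.** Take an infinite rooted tree in which each node has countably infinitely many children. The features are the non-root nodes and one extra point $x_0$. Each infinite path defines a hypothesis that equals $\alpha_i$ at its node of depth $i$ and is zero everywhere else.

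In an $\alpha$-shattered tree, the features on the all-positive branch are distinct nodes of a single path, and their depths satisfy $\alpha_i\ge\alpha$. Conversely, we shatter a tree of that depth by querying one child at each level and continuing from that child or from a sibling. This proves the formula for $\mathrm{fat}_\alpha$, and gives

$$D_\varepsilon(\mathcal H)=\sum_{i:\alpha_i>\varepsilon}\ln(\alpha_i/\varepsilon).$$

By continuity, choose $\varepsilon$ with $\varepsilon T=CD$, where $D=D_\varepsilon(\mathcal H)$. Then $\Psi_T(C)\le2CD$. Set

$$m:=\min\big\{|\{i:\alpha_i>\varepsilon\}|,\ \lfloor D/8\rfloor\big\},\qquad k_i:=\lceil\log_2(\alpha_i/\varepsilon)\rceil,\qquad B_i:=\lfloor C/\alpha_i\rfloor\quad(i\le m).$$

Whichever term defines $m$, we have $\sum_{i\le m}k_i\ge\lfloor D/8\rfloor$.

**The attack.** Start at the root and proceed through depths $i=1,\dots,m$. At depth $i$, test an unused child $v$ of the current node in blocks of $B_i$ rounds. Each block is independently honest or poisoned with equal probability. In each round the label is an independent fair bit, and the features are as follows.

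| | $y_t=1$ | $y_t=0$ |
|---|---|---|
| Shown feature | $v$ | $x_0$ |
| True feature in an honest block | $v$ | $x_0$ |
| True feature in a poisoned block | $x_0$ | $v$ |

After a poisoned block, abandon $v$ and test a new sibling. After $k_i$ honest blocks at $v$, accept $v$ and descend to it. Once depth $m$ is completed, use the uncorrupted example $(x_0,0)$. Stop at time $T$ in all cases.

No path contains two nodes with a poisoned block. Each hypothesis therefore has total corruption at most $\max_iB_i\alpha_i\le C$, so (1) holds.

**Deriving the lower bound.** Measure gains relative to the zero function. A hypothesis $h$ has expected gain $h(v)/2$ in an honest round and $-h(v)/2$ in a poisoned round. Given the noisy history and the earlier blocks, the current block is equally likely to be of either type. The learner's expected gain is therefore zero.

The expected number of blocks needed to obtain $k_i$ consecutive honest ones is $2^{k_i+1}-2$. The expected time needed to complete all depths is thus at most

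$$\sum_{i\le m}2^{k_i+1}B_i\le\frac{4mC}{\varepsilon}\le\frac T2.$$

So the attack finishes by time $T$ with probability at least $1/2$. This event is independent of the labels. When it occurs, a path through the accepted nodes has expected gain

$$\sum_{i\le m}\frac{k_iB_i\alpha_i}2\ge\frac C4\lfloor D/8\rfloor.$$

Otherwise, a path through no tested node has gain zero. The expected regret is at least $\frac C8(D/8-1)\ge\Psi_T(C)/128-C/8$. The final assertion follows from Lemma 2. □

**Corollary 2 (Littlestone classes).** *Let $\mathcal Y=\{0,1\}$ and $1\le C,d\le T$. Every class of Littlestone dimension $d$ satisfies*

$$\Omega\Big(\sqrt{dT}+\min\Big\{Cd,\frac T{\ln(eT)}\Big\}\Big)\le\mathrm{Reg}_T(C)\le O\Big(\sqrt{dT}+Cd\ln\Big(1+\frac T{Cd}\Big)\Big).$$

*For each $d$, one class attains the upper bound, up to a universal constant, for all such $C$ and $T$.*

*Proof.* Here $D_\varepsilon(\mathcal H)=d\ln(1/\varepsilon)$, so $\Psi_T(C)=\Theta(Cd\ln(1+T/(Cd)))$, which is also $\Omega(C)$. Combine Theorems 1 and 2 with Lemmas 1(iii) and 2. For the last statement, apply Theorem 3 with $\alpha_i=\mathbf 1\{i\le d\}$. □

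### 3.5 Extension to unknown $C$

The budget enters the proof of Theorem 1 through the choice of $\varepsilon$ and the bound on $\Gamma$. Removing the second use costs only logarithmic factors.

**Theorem 4.** *Fix $\varepsilon\in(0,1]$ and put $\Lambda:=1+D_\varepsilon(\mathcal H)+\ln(1/\varepsilon)$. There is a single learner $\mathcal A$ such that, simultaneously for all $C\ge0$,*

$$\mathrm{Reg}_T(C;\mathcal A)\le2\mathfrak R_T+O\big(\varepsilon T+C\Lambda\ln(2\Lambda/\varepsilon)\big).$$

*Proof.* Let $\lambda:=1+152\Lambda\ln(2\Lambda/\varepsilon)$. Repeat the minimax argument with no constraint on Nature, and with payoff equal to the regret minus $\lambda\Gamma$. We always have $\Gamma\le2T$.

In both applications of Lemma 4, take $\gamma=\varepsilon T/\Lambda$. Doob's inequality gives $\Pr(\Gamma^*>u)\le\mathbb E\Gamma/u$ for $u\ge\gamma$. Integrating up to $2T$ yields

$$\mathbb E\Gamma^*\le\varepsilon T/\Lambda+\ln(2\Lambda/\varepsilon)\,\mathbb E\Gamma.$$

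Also $\ln M\le\ln(1/\varepsilon)+\varepsilon M$ and $\Gamma^*\le2T$. The expectation of the right side of (5) is therefore at most

$$308\,\varepsilon T+76\Lambda\,\mathbb E\Gamma^*\le384\,\varepsilon T+76\Lambda\ln(2\Lambda/\varepsilon)\,\mathbb E\Gamma.$$

By (9), the Bayes regret under every prior is at most $2\mathfrak R_T+768\,\varepsilon T+\lambda\,\mathbb E\Gamma$. The minimax theorem now gives one strategy whose regret on every instance is at most $2\mathfrak R_T+768\,\varepsilon T+\lambda\Gamma$. The conversion in Appendix A does not use $C$, so it completes the proof. □

For Littlestone dimension $d\le T$, taking $\varepsilon=1/T$ gives regret $O(\sqrt{dT}+Cd\ln^2(eT))$ for all $C$ at once. Such classes can therefore be learned robustly while keeping their optimal uncorrupted rate. Nonparametric classes instead face the following trade-off.

**Corollary 3.** *Suppose $\mathrm{fat}_\alpha\asymp\alpha^{-p}$ with $p>0$, and let $\max\{1,\mathfrak R_T\}\le R\le T$.*

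*(i) One learner has regret $O(R)+\tilde O(C(T/R)^p)$ for all $C\ge0$.*

*(ii) Every learner with uncorrupted regret at most $R$ has regret $\tilde\Omega(\min\{T,C(T/R)^p\})$ for all $1\le C\le T$.*

*In particular, if $p\ge2$, every learner that attains the uncorrupted minimax rate up to logarithms has regret $\tilde\Omega(T)$ at $C=1$.*

*Proof.* For (i), take $\varepsilon=R/T$ in Theorem 4.

For (ii), put $\alpha=64(R+2)\ln(eT)/T$. If $\alpha$ exceeds a sufficiently small constant depending on the class, then $T/R=O(\ln(eT))$ and Lemma 2 suffices. Otherwise apply Theorem 2 with $d=\min\{\mathrm{fat}_\alpha,T\}$. Its first alternative would give uncorrupted regret at least $R+1$, so the second holds. Lemma 2 again absorbs the additive $O(C)$ term.

The last assertion is the case $R=\tilde\Theta(T^{1-1/p})$. □

## 4 Conclusion

The sequential fat-shattering dimension determines the cost of per-expert corruption for every online learnable class, up to logarithmic factors. The relevant scale is the one at which $\alpha T$ balances $C\,\mathrm{fat}_\alpha$. For Littlestone classes the resulting cost is nearly linear in $C$, even when $C$ is unknown. For classes with exponent $p>1$, a constant budget already changes the minimax rate. For $p\ge2$, it forces nearly linear regret on every learner that is optimal without corruption.

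Three questions remain. First, our learners for general classes are obtained by duality, and efficient versions for specific classes would be useful. Second, the bounds for an individual class still differ by logarithmic factors. Third, Theorem 2 uses the full freedom of condition (A). Feature poisoning alone is equally hard in the worst case, by Theorem 3, but can be much easier for particular classes. For example, if $\mathcal H$ consists of all binary functions on a finite set, averaging (1) over $\mathcal H$ shows that at most $2C$ features can be changed. We do not know which parameter of a class governs that restricted model.

## A Removing finite additivity

Let $\mathcal A$ be a learner that plays finitely additive probabilities $p_t$, and fix $\varepsilon>0$. We construct a learner $\mathcal A'$ with countably supported distributions such that, for every $C\ge0$,

$$\mathrm{Reg}_T(C;\mathcal A')\le\mathrm{Reg}_T(2C;\mathcal A)+2C+2\varepsilon T. \tag{10}$$

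We use three classical facts.

1. A bounded set $\mathcal L\subseteq\ell_\infty(\mathcal Z)$ is relatively weakly compact if $\lim_i\lim_j\phi_i(z_j)=\lim_j\lim_i\phi_i(z_j)$ for all sequences $\phi_i\in\mathcal L$ and $z_j\in\mathcal Z$ for which both limits exist (Grothendieck, 1952).
2. A Radon measure on a weakly compact subset of a Banach space is concentrated on a norm-separable set (see Lindenstrauss, 1972).
3. The weak closure of a set is contained in the norm closure of its convex hull (Mazur's theorem).

**Compactness.** The loss class satisfies the condition in the first fact. Suppose otherwise, and pass to subsequences along which $y_j$ converges and both iterated limits of $h_i(x_j)$ exist. These two limits must differ. Along further subsequences, the values $h_i(x_j)$ with $i>j$ are separated by a fixed gap from those with $i\le j$. Binary search then gives shattered trees of every depth at one scale, contradicting learnability.

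Thus $h\mapsto f(h,\cdot)$ extends to a weakly continuous map $\varphi$ from the Stone–Čech compactification $\beta\mathcal H$ of the discrete set $\mathcal H$ into $\ell_\infty(\mathcal Z)$. We identify bounded functions on $\mathcal H$ with continuous functions on $\beta\mathcal H$, and each $p_t$ with a Radon probability measure there.

**The new learner.** By the second and third facts, for each $p_t$ there is a countable list of mixtures $g$ such that the closed sets

$$\{\zeta\in\beta\mathcal H:\|\varphi(\zeta)-f(g,\cdot)\|_\infty\le\varepsilon\}$$

cover $p_t$-almost every point. Let $\kappa(\zeta)$ be the first mixture whose set contains $\zeta$, ordering first by round and then by position in the list. The learner $\mathcal A'$ plays $q_t:=\int\kappa\,dp_t$. This distribution is countably supported and depends only on $p_1,\dots,p_t$.

**Its regret.** Fix an instance with budget $C$. Put $d_t(\zeta):=\langle\kappa(\zeta),\ell_t-f_t\rangle$, with value zero where $\kappa$ is undefined. The Borel map $(d_1,\dots,d_T)$ takes values in the $\ell_1$-ball of radius $C$ in $\mathbb R^T$.

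Approximate this map in $L^1(\sum_tp_t)$ by a continuous map and project onto that ball. We obtain continuous functions $d_t'$ with

$$\sum_t|d_t'|\le C\ \text{ everywhere},\qquad\int|d_t-d_t'|\,dp_t\le\varepsilon.$$

Let $\ell_t'$ be $f_t+d_t'$ clipped to $[0,1]$. Then $(\ell',\tilde\ell)$ satisfies (A) with budget $2C$, and $\mathcal A$ plays the same $p_t$ on it.

For $p_t$-almost every $\zeta$, the number $\langle\kappa(\zeta),\ell_t\rangle$ lies in $[0,1]$ and is within $\varepsilon+|d_t(\zeta)-d_t'(\zeta)|$ of $f_t(\zeta)+d_t'(\zeta)$. Clipping cannot increase this distance, so

$$\langle q_t,\ell_t\rangle\le\langle p_t,\ell_t'\rangle+2\varepsilon.$$

Finally, $\sum_t\ell_t'(h)\le\sum_t\ell_t(h)+2C$ for every $h$. Summing over the rounds proves (10). □
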